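# A Short Convergence Proof for an Iterative Algorithm for Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Liou, Yao, Tseng, Lin, and Yang for the iteration $g(x_{n+1})=\beta g(x_n)+(1-\beta)SP_C[\alpha_nF(x_n)+(1-\alpha_n)(g(x_n)-\lambda Ax_n)]$ on a closed convex subset $C$ of a Hilbert space. Here $g$ is $\gamma$-strongly monotone and onto $C$, $F$ is $L$-Lipschitz with $L<\gamma$, $A$ is $\alpha$-inverse strongly $g$-monotone, $S$ is nonexpansive, and the underlying problem is assumed solvable. The parameters satisfy $\beta,\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $0<\lambda<2\alpha$. The last condition is used in the original proof but missing from the original statement, and we show that it cannot be relaxed. Our proof consists of one inequality and one weak compactness argument. It needs no preliminary boundedness or asymptotic regularity step, no lemma on real sequences, and no weak continuity of $g$.

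## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $A:C\to H$ and $g:C\to C$, write $\mathrm{GVI}(C,A,g)$ for the set of points $u\in C$ satisfying

$$\langle g(v)-g(u),Au\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

Inequalities of this kind go back to Noor [1], and the case $g=I$ is the variational inequality of Stampacchia [2]. For $g=I$, Iiduka and Takahashi [3] approximated solutions that are also fixed points of a nonexpansive mapping $S$. Variants were studied by Yao et al. [4] and, using the viscosity method of Moudafi [5], by May [6].

Liou et al. [7] treated the problem of finding

$$x^*\in\Omega:=\{x\in\mathrm{GVI}(C,A,g):g(x)\in\mathrm{Fix}(S)\}\tag{GVF}$$

by the iteration (3.1) below. Their proof of strong convergence [7, Theorem 3.1] shows in turn that the iterates are bounded, that $x_{n+1}-x_n\to0$ (by Suzuki's lemma [8]), that $Ax_n$ converges, and that the projection residual vanishes. It then identifies weak cluster points through a maximal $g$-monotone operator and concludes with Xu's lemma [9].

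We know of no other published proof of that theorem, but shorter arguments exist for related schemes. Maingé [10] avoided asymptotic regularity by examining the indices at which the distance to the solution increases. This idea underlies the sequence lemmas of Saejung and Yotkaew [11] and He and Yang [12]; a recent lemma of the same kind is [13, Lemma 3.1]. In the usual application one proves that the whole sequence is bounded, derives the recursive estimates, and then invokes such a lemma, whose proof is a separate argument. One can also reduce to general convergence theorems for quasinonexpansive mappings, such as those of Aoyama and Kohsaka [14]; Aoyama [15] obtains short proofs by reductions of this type.

The purpose of this paper is to prove the theorem of [7] directly, without these preliminary steps and auxiliary results. We take from Maingé the idea of examining only the unfavorable indices. Comparing the residuals with the viscosity term inside one recursion is also a known device. The simplification comes from keeping a negative quadratic term in the viscosity estimate. At an index where the distance to the solution fails to contract, this one term bounds the iterates, forces the residuals to be small, and turns weak convergence into strong convergence. At the other indices there is nothing to prove.

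One correction to the statement in [7] is necessary. It assumes $\gamma\in(L,2\alpha)$ and gives no range for $\lambda$, whereas its proof uses $L<\gamma$ and $0<\lambda<2\alpha$ (see the line following (3.21) there). We assume these two conditions. Example 3.3 shows that the printed statement fails for every $\lambda\notin(0,2\alpha)$. The assumptions that $\gamma<2\alpha$ and that $g$ is weakly continuous are not needed.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping is *nonexpansive* if it is $1$-Lipschitz, and $\mathrm{Fix}(S)$ denotes the fixed point set of $S$. For $\gamma,\alpha>0$, we call $g$ *$\gamma$-strongly monotone* and $A$ *$\alpha$-inverse strongly $g$-monotone* if, respectively,

$$\langle g(x)-g(y),x-y\rangle\ge\gamma\|x-y\|^2,\qquad\langle Ax-Ay,g(x)-g(y)\rangle\ge\alpha\|Ax-Ay\|^2\tag{2.1}$$

for all $x,y\in C$. When $g=I$, the second property is called $\alpha$-inverse strong monotonicity.

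The metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ is nonexpansive, and

$$u=P_Dy\iff u\in D\ \text{ and }\ \langle y-u,u-v\rangle\ge0\quad\forall v\in D.\tag{2.2}$$

Apart from this, we use only the Banach contraction principle and the basic facts on weak convergence in $H$. The following lemma is classical (see Browder [16], and Bauschke and Combettes [17] for the description by half-spaces). We include its proof.

**Lemma 2.1.** *Let $U:C\to C$ be nonexpansive. Then $\mathrm{Fix}(U)$ is closed and convex. If $\{y_n\}\subset C$, $y_n\rightharpoonup q$, and $y_n-Uy_n\to0$, then $q\in\mathrm{Fix}(U)$.*

*Proof.* For $v\in C$, the function $h_v(x)=\|x-Uv\|^2-\|x-v\|^2$ is continuous and affine in $x$. It is nonpositive on $\mathrm{Fix}(U)$, and $h_v(v)=\|v-Uv\|^2$. Hence $\mathrm{Fix}(U)=\{x\in C:h_v(x)\le0\ \forall v\in C\}$, which is closed and convex.

For the second assertion, $q\in C$, the sequence $\{y_n\}$ is bounded, and $\|y_n-Uq\|\le\|y_n-Uy_n\|+\|y_n-q\|$. Therefore $\|q-Uq\|^2=h_q(q)=\lim_nh_q(y_n)\le0$. □

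## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $g:C\to C$ is $\gamma$-strongly monotone with $g(C)=C$, that $F:C\to H$ is $L$-Lipschitz with $L<\gamma$, that $A:C\to H$ is $\alpha$-inverse strongly $g$-monotone, that $S:C\to C$ is nonexpansive, and that $\Omega\ne\emptyset$. Let $\beta\in(0,1)$ and $\lambda\in(0,2\alpha)$, and let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then, for every $x_0\in C$, the iteration*

$$g(x_{n+1})=\beta g(x_n)+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(g(x_n)-\lambda Ax_n)\big],\quad n\ge0,\tag{3.1}$$

*is well defined and $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ satisfying*

$$\langle F(x^*)-g(x^*),g(x)-g(x^*)\rangle\le0,\quad\forall x\in\Omega.\tag{3.2}$$

*Proof.* **First, we eliminate $g$.** By (2.1), $\|g(x)-g(y)\|\ge\gamma\|x-y\|$. So $g$ is a bijection of $C$ with a $(1/\gamma)$-Lipschitz inverse, and (3.1) is well defined. The mapping $f=F\circ g^{-1}$ is Lipschitz with constant $\kappa=L/\gamma<1$, and $B=A\circ g^{-1}$ is $\alpha$-inverse strongly monotone. Since

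$$\|x-y-\lambda(Bx-By)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Bx-By\|^2,$$

both $I-\lambda B$ and $T=P_C(I-\lambda B)$ are nonexpansive.

By (2.2), a point $y\in C$ is fixed by $T$ exactly when $\langle By,v-y\rangle\ge0$ for all $v\in C$. Thus $K:=g(\Omega)=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)$, and this nonempty set is closed and convex by Lemma 2.1. Again by (2.2), a point $x^*\in\Omega$ satisfies (3.2) exactly when $p=g(x^*)$ is fixed by the contraction $P_Kf:K\to K$. Hence $x^*$ exists and is unique.

With $z_n=g(x_n)$, the iteration becomes

$$u_n=P_C\big[\alpha_nf(z_n)+(1-\alpha_n)(z_n-\lambda Bz_n)\big],\qquad z_{n+1}=\beta z_n+(1-\beta)Su_n,\tag{3.3}$$

and it suffices to prove that $a_n:=\|z_n-p\|^2\to0$.

**Next, we estimate one step.** Put

$$w=f(p)-p,\qquad\delta=1-\frac{\lambda}{2\alpha}>0,\qquad\varphi(u)=2\langle w,u-p\rangle-(1-\kappa)\|u-p\|^2.$$

Fix $n$ and write $z,u,t$ for $z_n,u_n,\alpha_n$, and $d=Bz-Bp$. Apply (2.2) to $u$ with $v=p$, and add $(1-t)\lambda\langle Bp,u-p\rangle\ge0$. This gives

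$$0\le t\langle f(z)-u,u-p\rangle+(1-t)\langle z-u-\lambda d,u-p\rangle.\tag{3.4}$$

For the first term, write $f(z)-u=(f(z)-f(p))+w-(u-p)$ and use $2\langle f(z)-f(p),u-p\rangle\le\kappa a_n+\kappa\|u-p\|^2$ to get

$$2\langle f(z)-u,u-p\rangle\le\kappa a_n-\|u-p\|^2+\varphi(u).\tag{3.5}$$

For the second, we use the standard three-point estimate (compare [18])

$$\langle d,u-p\rangle=\langle d,z-p\rangle-\langle d,z-u\rangle\ge\alpha\|d\|^2-\|d\|\|z-u\|\ge-\frac{\|z-u\|^2}{4\alpha}.$$

Together with $2\langle z-u,u-p\rangle=a_n-\|u-p\|^2-\|z-u\|^2$, it yields

$$2\langle z-u-\lambda d,u-p\rangle\le a_n-\|u-p\|^2-\delta\|z-u\|^2.\tag{3.6}$$

Substituting (3.5) and (3.6) into (3.4), we find

$$\|u-p\|^2\le[1-(1-\kappa)t]a_n+t\varphi(u)-(1-t)\delta\|z-u\|^2.$$

Now $a_{n+1}=\beta a_n+(1-\beta)\|Su-p\|^2-\beta(1-\beta)\|z-Su\|^2$ and $\|Su-p\|\le\|u-p\|$. Therefore

$$a_{n+1}\le(1-c\alpha_n)a_n+(1-\beta)\big[\alpha_n\varphi(u_n)-r_n\big],\tag{3.7}$$

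where $c=(1-\beta)(1-\kappa)\in(0,1)$ and $r_n=(1-\alpha_n)\delta\|z_n-u_n\|^2+\beta\|z_n-Su_n\|^2$.

**Finally, we show that for each $\varepsilon>0$ there is an $N$ such that**

$$a_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)a_n\},\quad\forall n\ge N.\tag{3.8}$$

Suppose that this inequality fails for infinitely many $n$. Throughout the argument by contradiction, $n$ runs over these indices only. By (3.7),

$$0\le r_n<\alpha_n\varphi(u_n).\tag{3.9}$$

In particular $\varphi(u_n)>0$, so $\|u_n-p\|<2\|w\|/(1-\kappa)$. Thus $u_n$ and $\varphi(u_n)$ are bounded, and (3.9) gives $r_n\to0$. That is, $z_n-u_n\to0$ and $z_n-Su_n\to0$, whence $u_n-Su_n\to0$. Also, $z_n$ is bounded and $f$ and $I-\lambda B$ are Lipschitz, so

$$\|u_n-Tu_n\|\le\|u_n-Tz_n\|+\|z_n-u_n\|\le\alpha_n\|f(z_n)-(z_n-\lambda Bz_n)\|+\|z_n-u_n\|\to0.$$

Pass to a subsequence with $u_n\rightharpoonup q$. Lemma 2.1, applied to $S$ and to $T$, gives $q\in K$. Using $\varphi(u_n)>0$ once more, and $p=P_Kf(p)$, we obtain

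$$(1-\kappa)\|u_n-p\|^2<2\langle w,u_n-p\rangle\longrightarrow2\langle f(p)-p,q-p\rangle\le0.$$

Hence $u_n\to p$, so $z_n\to p$ and $z_{n+1}=\beta z_n+(1-\beta)Su_n\to p$. This contradicts $a_{n+1}>\varepsilon$ and proves (3.8).

By induction, (3.8) gives

$$a_n\le\max\Big\{\varepsilon,\ a_N\prod_{k=N}^{n-1}(1-c\alpha_k)\Big\},\quad\forall n>N.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ is arbitrary, $a_n\to0$, and so $\|x_n-x^*\|\le\gamma^{-1}\|z_n-p\|\to0$. □

Taking $g=I$ and $\gamma=1$ recovers [7, Corollary 3.2], with the range of $\lambda$ made explicit.

**Corollary 3.2.** *Let $C$, $S$, $\beta$, and $\{\alpha_n\}$ be as in Theorem 3.1. Let $F:C\to H$ be a contraction, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $\lambda\in(0,2\alpha)$. If $\Omega=\mathrm{GVI}(C,A,I)\cap\mathrm{Fix}(S)$ is nonempty, then for every $x_0\in C$ the sequence*

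$$x_{n+1}=\beta x_n+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(x_n-\lambda Ax_n)\big]\tag{3.10}$$

*converges strongly to the unique $x^*\in\Omega$ with $\langle F(x^*)-x^*,x-x^*\rangle\le0$ for all $x\in\Omega$.*

**Example 3.3.** The range of $\lambda$ cannot be enlarged. Fix $\alpha>0$ and choose $0<L<\gamma<\min\{1,2\alpha\}$. Let $H=C=\mathbb R$, $g=I$, and $F\equiv1$, and take $\beta$ and $\{\alpha_n\}$ as in Theorem 3.1.

(i) If $\lambda\ge2\alpha$, let $Ax=2x/\lambda$, $Sx=-x$, and $x_0=-1$. Then (3.1) gives $x_n=-1$ for all $n$.

(ii) If $\lambda\le0$, let $Ax=x/\alpha$, $S=I$, and $x_0=1$. Then (3.1) gives $x_n\ge1$ for all $n$.

In both cases all the hypotheses printed in [7, Theorem 3.1] hold and $\Omega=\{0\}$, but $x_n\not\to0$.

## References

[1] M. A. Noor, "General variational inequalities," *Applied Mathematics Letters*, vol. 1, no. 2, pp. 119–122, 1988.

[2] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *Comptes Rendus de l'Académie des Sciences*, vol. 258, pp. 4413–4416, 1964.

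[3] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

[4] Y. Yao, Y.-C. Liou, and C.-P. Chen, "Algorithms construction for nonexpansive mappings and inverse-strongly monotone mappings," *Taiwanese Journal of Mathematics*, vol. 15, no. 5, pp. 1979–1998, 2011.

[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[6] R. May, "Viscosity approximation method for a variational problem," arXiv:2209.10202, 2022.

[7] Y.-C. Liou, Y. Yao, C.-W. Tseng, H.-T. Lin, and P.-X. Yang, "Iterative algorithms approach to variational inequalities and fixed point problems," *Abstract and Applied Analysis*, vol. 2012, Article ID 949141, 2012.

[8] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, no. 1, pp. 103–123, 2005.

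[9] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.

[10] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[11] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[12] S. He and C. Yang, "Solving the variational inequality problem defined on intersection of finite level sets," *Abstract and Applied Analysis*, vol. 2013, Article ID 942315, 2013.

[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[14] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

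[15] K. Aoyama, "Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space," arXiv:1709.08901, 2017.

[16] F. E. Browder, "Semicontractive and semiaccretive nonlinear mappings in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 74, pp. 660–665, 1968.

[17] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 248–264, 2001.

[18] D. L. Zhu and P. Marcotte, "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities," *SIAM Journal on Optimization*, vol. 6, no. 3, pp. 714–726, 1996.
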